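# Presmoothing at the End of Follow-up: Optimal Rates and the Inefficiency of the Kaplan-Meier Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Presmoothing replaces the censoring indicators in the Kaplan-Meier and Nelson-Aalen estimators by estimates of the conditional probability $p$ of being uncensored. Before the end of follow-up, the known gain from nonparametric presmoothing is of second order. It is shown here that, in supremum norm on the whole support, the gain can be a power of the sample size. Follow-up is assumed to end at a finite time $\tau$, where $p$ has a simple zero. Near $\tau$, $p$ has Hölder smoothness $s>1$ and the lifetime hazard is bounded away from zero and infinity, but need not be continuous. The local minimax rate is found at every such law, and an explicit presmoothed estimator attains it. If the probability of being at risk has order $(\tau-t)^a$ with $a>1$, the Kaplan-Meier rate $n^{-1/(a+1)}$ improves to $\max\{n^{-s/(2s+a-1)},n^{-1/a}\}$, multiplied by $\log n$ when the two exponents agree. If this probability vanishes linearly, as under uniform accrual, the new estimator is locally asymptotically minimax with the exact constant, and the Kaplan-Meier estimator has efficiency $1/s$. A data-driven choice of $s$ is also studied.

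**Abbreviated Title:** Presmoothing at the end of follow-up.

**Key words and phrases:** Asymptotic efficiency, censored data, local polynomials, minimax rate, presmoothing, staggered entry.

## 1 Presmoothed estimators on the whole support

Consider $n$ independent lifetimes $Y_i$ with continuous distribution function (df) $F$. They are censored from the right by independent times $C_i$ with continuous df $G$, and the two sequences are independent. The data are $T_i=\min(Y_i,C_i)$ and $\delta_i=1\{Y_i\le C_i\}$. Their law $P$ is determined by the df $H$ of $T_1$ and by
$$p(t)=P(\delta_1=1\mid T_1=t).$$
The cumulative hazard functions of $F$ and $H$ satisfy
$$\Lambda_F(t)=\int_0^t p\,d\Lambda_H,\qquad 1-F=\exp(-\Lambda_F).\tag{1}$$
This identifies $F$ on $[0,\tau]$, where $\tau=\sup\{t:H(t)<1\}$ is the end of follow-up. We write $\|\cdot\|$ for the supremum norm on $[0,\tau]$.

Number the observations from the right, $T^{(1)}>\dots>T^{(n)}$, so that $j$ individuals are at risk at $T^{(j)}$. Let $D_j$ be the indicator attached to $T^{(j)}$. Any numbers $\hat p_1,\dots,\hat p_n\in[0,1]$ define estimators
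$$\hat\Lambda(t)=\sum_{j:\,T^{(j)}\le t}\frac{\hat p_j}{j},\qquad 1-\hat F(t)=\prod_{j:\,T^{(j)}\le t}\Big(1-\frac{\hat p_j}{j}\Big).\tag{2}$$
The choice $\hat p_j=D_j$ gives the Nelson-Aalen estimator $\Lambda_n^{NA}$ and the Kaplan-Meier estimator $F_n^{KM}$.

Cao, López-de-Ullibarri, Janssen and Veraverbeke (2005) took for $\hat p_j$ a Nadaraya-Watson estimate of $p(T^{(j)})$. We denote their estimator by $F_n^P$. At a fixed $t<\tau$ they obtained a reduction of order $n^{-4/3}$ in the mean squared error of its leading term. A first order gain cannot be expected there, since $F_n^{KM}$ is asymptotically efficient (Wellner (1982)). They also suggested, without a theorem, that presmoothing should help in the right tail by extrapolating $p$. This paper determines how large that effect can be when $\tau$ is finite.

Suppose that $F(\tau)<1$, as in a trial that closes while some patients are alive. Since $\Lambda_H(\tau)=\infty$, (1) forces a continuous $p$ to vanish at $\tau$. The last observations are then almost all censored, and $F_n^{KM}$ is flat where $F$ still increases. The following estimator puts these observations to use.

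Fix $s>1$ and let $d=\lceil s\rceil-1$. For $n\ge6$ put
$$Z_j=T^{(1)}-T^{(j)},\qquad g=Z_6,\qquad m=\max\{j:\ jZ_j^{2s-1}\le1\}.\tag{3}$$
Let $\hat q$ minimize
$$\sum_{j\le m}\frac{(D_j-q(Z_j))^2}{Z_j+g}+\frac{q(0)^2}{g^2}\tag{4}$$
over polynomials $q$ of degree at most $d$. In case of ties, take the shortest coefficient vector. Set
$$\hat p_j=\min\{1,\max\{0,\hat q(Z_j)\}\}\quad(j\le m),\qquad \hat p_j=D_j\quad(j>m).\tag{5}$$
Substitution in (2) gives the *endpoint presmoothed* estimators $\Lambda_n^{EP}$ and $F_n^{EP}$.

The weights in (4) reflect that the variance of $D_j$ is roughly proportional to the distance from $T^{(j)}$ to $\tau$. The last term records that $p$ vanishes at a distance of about $g$ from $T^{(1)}$. The index 6 only serves to make a moment finite. Neither $\tau$ nor $H$ has to be known.

The main properties of $F_n^{EP}$ are as follows. Items (ii)–(iv) hold under the conditions of Section 2.

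(i) By (3), $m/n\to0$ almost surely for every continuous $H$. So on each $[0,t_0]$ with $t_0<\tau$, the estimator eventually coincides with $F_n^{KM}$.

(ii) On $[0,\tau]$ it attains the local minimax rate.

(iii) If $1-H(t)$ has order $(\tau-t)^a$ with $a>1$, this rate is faster than that of $F_n^{KM}$ by a power of $n$. No smoothing of the finished Kaplan-Meier curve achieves this locally uniformly.

(iv) If $1-H$ vanishes linearly, $F_n^{KM}$ needs asymptotically $s$ times as many observations for the same accuracy.

**Remark 1** Dikta (1998) obtained a first order gain at the rate $n^{-1/2}$ from a parametric model for $p$. Local linear presmoothing was used for density estimation by Jácome, Gijbels and Cao (2008). On the whole support, Gill (1983) and Ying (1989) proved root-$n$ convergence of $F_n^{KM}$ when $\int_0^\tau dF/(1-G)<\infty$, and Chen and Lo (1997) characterized its slower rates. Escobar-Bach and Van Keilegom (2019) extrapolate $F_n^{KM}$ beyond $\tau$ under an extreme value condition, in order to estimate a cure rate. We know of no earlier result in which nonparametric presmoothing improves the rate for $F$.

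**Remark 2** The closest results concern treatment effects under weak overlap. There the efficiency bound can be infinite (Khan and Tamer (2010)), and smoothness of the regression function then determines the optimal accuracy (Armstrong and Kolesár (2021); Mou, Ding, Wainwright and Bartlett (2023)). The first of the three terms of our rate is of that type. The window (3) follows the design-dependent bandwidths of regression with a degenerate design (Gaïffas (2005)). In the present problem the measure $d\Lambda_H$ in (1) is moreover infinite and unknown, as is the position of its singularity. This produces the other two terms.

Section 2 gives matching upper and lower bounds. Section 3 compares them with the Kaplan-Meier estimator and with other ways of smoothing. Section 4 treats unknown $s$, and Section 5 gives examples. All proofs are in Section 6.

## 2 Rates of convergence

Measure time backwards from $\tau$ by setting
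$$R(x)=1-H(\tau-x),\qquad \pi(x)=p(\tau-x).$$
Fix $A>1$ and $0<\eta\le1$. For $f$ on $[0,\eta]$, let $|f|_s$ be the largest of the numbers $\sup|f^{(k)}|$, $0\le k\le d$, and the Hölder constant of order $s-d$ of $f^{(d)}$. We use the following conditions.

On the distribution function $H$:

(H.1) $\eta\le\tau<\infty$, $R(\eta)\ge1/A$, and $R$ is absolutely continuous on $[0,\eta]$ with $1/A\le xR'(x)/R(x)\le A$ almost everywhere there.

On the conditional probability $p$:

(P.1) $|\pi|_s\le A$.

(P.2) $\pi(0)=0$.

(P.3) $\pi'(0)>0$.

Let $\mathcal M_s$ be the set of laws satisfying (H.1), (P.1) and (P.2). Call $P\in\mathcal M_s$ *regular* if it satisfies (P.3), and satisfies (H.1) and (P.1) with some constant smaller than $A$.

The hazard rate of $F$ is $\lambda_F(\tau-x)=\pi(x)R'(x)/R(x)$. So, given (P.1)–(P.3) and up to the choice of constants, (H.1) says that $\lambda_F$ exists and is bounded away from zero and infinity near $\tau$. Neither $\lambda_F$ nor the density of $H$ has to be continuous. No smoothness is required before $\tau-\eta$.

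For large $n$ define $e_n<k_n<b_n$ by
$$nR(e_n)=1,\qquad nR(k_n)k_n=1,\qquad nR(b_n)b_n^{2s-1}=1.\tag{6}$$
At a regular law these are the typical distances to $\tau$ of the last observation, of the last uncensored observation and of the start of the window. Put
$$u_n^2=\frac1n\int_{b_n}^\eta\frac{dx}{R(x)},\qquad v_n^2=\frac1n\int_{e_n}^\eta\frac{x\,dx}{R(x)},\qquad J_n=\frac1{e_n^2}+n\int_{e_n}^{b_n}\frac{R(x)}{x^2}\,dx,\tag{7}$$
and
$$w_n=J_n^{-1/2}\log n,\qquad r_n=r_n(P)=u_n+v_n+w_n.$$
The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

### 2.1 Upper bound

**Theorem 3** There are $C$ and $n_0$, depending only on $s$, $A$ and $\eta$, such that for all $P\in\mathcal M_s$ and $n\ge n_0$,
$$E\|\Lambda_n^{EP}-\Lambda_F\|^2+E\|F_n^{EP}-F\|^2\le C\,r_n(P)^2.$$

### 2.2 Lower bound

A subscript $Q$ marks quantities belonging to a law $Q$. Let $\mathcal N(P)$ be the set of $Q\in\mathcal M_s$ with $R/2\le R_Q\le2R$ on $[0,\eta]$.

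**Theorem 4** Let $P$ be regular. There are $c>0$ and laws $P_n\in\mathcal N(P)$ such that, for all large $n$ and every estimator $\hat F$, presmoothed or not,
$$\max_{Q\in\{P,P_n\}}Q\big(\|\hat F-F_Q\|\ge c\,r_n(P)\big)\ge\tfrac14.$$
Consequently,
$$\inf_{\hat F}\ \sup_{Q\in\mathcal N(P)}E_Q\|\hat F-F_Q\|^2\asymp r_n(P)^2,$$
and $F_n^{EP}$ attains this order. The same holds for the cumulative hazard.

The proof explains the three terms. The error $u_n$ would remain if $H$ were known, and $v_n$ would remain if $p$ were known. The term $w_n$ is the cost of not knowing where $p$ vanishes.

## 3 First order effect of presmoothing

### 3.1 Comparison of rates

For the comparison we need the exact order of the Kaplan-Meier error. Results of this kind are due to Chen and Lo (1997). We include a short proof under the present conditions. Put
$$\rho_n^2=\frac1n\int_{k_n}^\eta\frac{dx}{R(x)}.$$

**Theorem 5** If $P$ is regular, then $\|F_n^{KM}-F\|/\rho_n$ and its reciprocal are bounded in probability. Moreover $r_n=O(\rho_n)$.

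Suppose that $R(x)\asymp x^a$, and let $a^*=(2s-1)/(s-1)$. Then $e_n\asymp n^{-1/a}$, $k_n\asymp n^{-1/(a+1)}$ and $b_n\asymp n^{-1/(2s+a-1)}$. For $a>1$ we get $\rho_n\asymp k_n$, $u_n\asymp b_n^s$ and $w_n\asymp\min(e_n,b_n^s)\log n$. The order of $v_n$ is $n^{-1/2}$, $(\log n/n)^{1/2}$ or $e_n$ according as $a<2$, $a=2$ or $a>2$. Table 1 collects the resulting rates.

| | Kaplan-Meier, $\rho_n$ | Presmoothed and minimax, $r_n$ |
|---|---|---|
| $a<1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $a=1$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ |
| $1<a<a^*$ | $n^{-1/(a+1)}$ | $n^{-s/(2s+a-1)}$ |
| $a=a^*$ | $n^{-1/(a+1)}$ | $n^{-1/a}\log n$ |
| $a>a^*$ | $n^{-1/(a+1)}$ | $n^{-1/a}$ |

Table 1. Rates in supremum norm at a regular law with $R(x)\asymp x^a$.

The gain is a power of $n$ whenever $a>1$ and $s>1$.

### 3.2 Exact efficiency

For $a=1$ the rates agree, but the constants do not. Let $\mathcal B(\varepsilon)$ consist of the laws $Q\in\mathcal M_s$ that have the same $H$ as $P$, the same $p$ on $[0,\tau-\eta)$, and $|\pi_Q-\pi|_s\le\varepsilon$. Let $B$ be a standard Brownian motion and $\ell_n=(n/\log n)^{1/2}$.

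**Theorem 6** Let $P$ be regular and suppose that $R(x)/x\to c_0\in(0,\infty)$ as $x\downarrow0$. Put $\sigma^2=\pi'(0)/c_0$ and $W=(1-F(\tau))\,\sigma\sup_{[0,1]}|B|$.

(a) $\ell_n\|F_n^{KM}-F\|\xrightarrow{d}W/\sqrt2$.

(b) Under $P$, and under any sequence $Q_n\in\mathcal B(\varepsilon_n)$ with $\varepsilon_n\to0$,
$$\ell_n\|F_n^{EP}-F_{Q_n}\|\xrightarrow{d}W/\sqrt{2s}.$$
Also, $\hat\gamma_n=\sum_{j>m}D_j/j^2$ satisfies $\ell_n^2\hat\gamma_n\to\sigma^2/(2s)$ in probability.

(c) For every $\varepsilon>0$, every bounded, continuous, nondecreasing $l\ge0$ and every sequence of estimators $\hat F_n$,
$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal B(\varepsilon)}E_Q\,l\big(\ell_n\|\hat F_n-F_Q\|\big)\ge E\,l\big(W/\sqrt{2s}\big).$$

Thus $F_n^{EP}$ is locally asymptotically minimax, and the efficiency of $F_n^{KM}$ is $1/s$. Let $z_\alpha$ be the upper $\alpha$ point of $\sup_{[0,1]}|B|$. By (b), the band
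$$F_n^{EP}\pm z_\alpha\big(1-F_n^{EP}(T^{(1)})\big)\hat\gamma_n^{1/2}$$
covers $F$ on all of $[0,\tau]$ with limiting probability $1-\alpha$. By (a), a band of constant width about $F_n^{KM}$ must be $\sqrt s$ times as wide.

### 3.3 Other ways of smoothing

Call an estimator *postsmoothed* if it depends on the data only through the uncensored times, the numbers at risk at these times, and $T^{(1)}$. This covers every function of the Kaplan-Meier curve, including its kernel smoothers (see e.g. Berg and Politis (2009)) and any extrapolation of it.

**Theorem 7** Let $P$ be regular.

(a) There are $c>0$ and laws $P_n\in\mathcal N(P)$, with the same $p$ and $\tau$ as $P$, such that for large $n$ every postsmoothed estimator satisfies
$$\max_{Q\in\{P,P_n\}}Q\big(|\hat F(\tau)-F_Q(\tau)|\ge ck_n\big)\ge\tfrac14.$$

(b) Let $F_n^P$ use a continuous, nonnegative, compactly supported kernel $K$ with $K(0)>0$, and nonrandom bandwidths $h_n\to0$. Then $\|F_n^P-F\|/k_n$ does not tend to zero in probability. If $h_n/k_n\to\infty$, then for some $c>0$,
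$$P\big(\|F_n^P-F\|\ge c\min(1,h_n\log n)\big)\to1.$$

For $a>1$, $k_n$ is the Kaplan-Meier rate. So the gain in Table 1 requires the censored times, which the Kaplan-Meier curve discards. It also requires a suitable smoother. With the bandwidth order $n^{-1/3}$ that is optimal at fixed $t$, part (b) shows that $F_n^P$ is slower than $F_n^{KM}$ on $[0,\tau]$ when $a<2$.

### 3.4 Complete follow-up

If (P.2) fails, then $F(\tau)=1$ and no gain by a power of $n$ is possible.

**Theorem 8** Assume (P.1), (H.1) with some constant smaller than $A$, and $\pi_0=\pi(0)>0$. Put $\alpha_n=n^{-\min(\pi_0,1/2)}$. Then $\|F_n^{KM}-F\|=O_P(\alpha_n)$, with an additional factor $(\log n)^{1/2}$ if $\pi_0=1/2$. There are also $c>0$ and laws $P_n$, satisfying (H.1) and with the same $p$ and $\tau$ as $P$, such that for large $n$ every estimator satisfies
$$\max_{Q\in\{P,P_n\}}Q\big(\|\hat F-F_Q\|\ge c\alpha_n\big)\ge\tfrac14.$$

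## 4 Data-driven window selection

The window (3) adjusts itself to $H$, but it uses $s$. Suppose that only an upper bound $\bar s$ is given. We apply the method of Lepski (1990).

For $\beta\in[1,\bar s]$, let $\Lambda_{n,\beta}^{EP}$ and $F_{n,\beta}^{EP}$ be computed with $\beta$ in place of $s$ in (3), and with degree $\bar d=\lceil\bar s\rceil-1$ in (4). With the corresponding $m$, define
$$\hat u^2=\sum_{j>m}\frac{\min(Z_j,1)}{j^2},\qquad \hat J=\frac1{g^2}+\sum_{j\le m}\frac1{Z_j+g},\qquad \hat r(\beta)=\hat u+\hat J^{-1/2}\log n.\tag{8}$$
Choose $\kappa_n$ with $\kappa_n/\log\log n\to\infty$. On the grid $\{1+i/\log n:\ i=0,1,\dots\}\cap[1,\bar s]$, let $\hat s$ be the largest $\beta$ such that
$$\sup_t\big|\Lambda_{n,\beta}^{EP}(t)-\Lambda_{n,\beta'}^{EP}(t)\big|\le2\kappa_n\hat r(\beta')\quad\text{for all grid points }\beta'\le\beta.$$

**Theorem 9** For every $s\in(1,\bar s]$, uniformly over $P\in\mathcal M_s$,
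$$\|\Lambda_{n,\hat s}^{EP}-\Lambda_F\|+\|F_{n,\hat s}^{EP}-F\|=O_P\big(\kappa_nr_n(P)\big).$$

All the polynomial gains of Table 1 are therefore kept without knowing $s$. We do not claim that the factor $\kappa_n$ is the smallest possible.

## 5 Examples

Consider a trial that closes $\tau$ time units after it opens. Suppose that the fraction of patients recruited in the first $x$ units is $x^a\omega(x)$ for small $x$, so that $1-G(\tau-x)=x^a\omega(x)$. Let $\omega$ be positive and infinitely differentiable near 0, and let $\lambda_F$ be so near $\tau$. Then
$$\pi(x)=\frac{x\lambda_F(\tau-x)}{a+x\lambda_F(\tau-x)+x\omega'(x)/\omega(x)}.$$
For every $s$, the law is regular with suitable $A$ and $\eta$.

*Uniform accrual* has $a=1$. Theorem 6 applies with $\sigma^2=\lambda_F(\tau)/\{(1-F(\tau))\omega(0)\}$, and $s$ can be any number above 1. So with exponential lifetimes and uniform censoring, the asymptotic efficiency of $F_n^{KM}$ in supremum norm, relative to presmoothing, can be made arbitrarily small.

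*A recruitment rate rising linearly from zero* has $a=2$. The Kaplan-Meier rate is $n^{-1/3}$. Presmoothing gives $n^{-2/5}$ with a fitted line ($s=2$) and $n^{-5/11}$ with a quartic ($s=5$).

*An irregular clock* multiplies both hazard rates by one measurable function, bounded away from zero and infinity. This leaves $p$ unchanged and preserves (H.1) with a larger $A$. Theorems 3–5 still apply, although $\lambda_F$ may be nowhere continuous and $R$ need not behave like a power.

These statements are asymptotic, and the convergence in Theorem 6 takes place on a logarithmic scale. Small sample performance is not studied here.

## 6 Proofs

Throughout, $n$ is large. In Section 6.1 and in the proofs of Theorems 3 and 9, the positive constants $c,C$ depend only on $s$, $A$, $\eta$ and the polynomial degree. Elsewhere they may also depend on the fixed law $P$ and on $K$, but not on $\varepsilon$.

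### 6.1 Auxiliary results

Let $P\in\mathcal M_s$. Integration of (H.1) gives
$$(x'/x)^{1/A}\le R(x')/R(x)\le(x'/x)^A,\qquad 0<x\le x'\le\eta.\tag{9}$$
The function $x_n(y)=R^{-1}(y/n)$, $0<y\le nR(\eta)$, satisfies the same inequalities. The integrands in (7) therefore change by a bounded factor on $[x,2x]$. So the integrals are comparable to their dyadic sums, and moving a limit by a bounded factor does not change their order. We use this without further comment.

Put $\nu_n=nR(b_n)=b_n^{1-2s}$. Since $R(x)\ge x^A/A$, (6) and (9) yield
$$n^{-1}\le k_n\le b_n\le Cn^{-c},\qquad e_n\le k_n^{1+1/A},\qquad k_n^{-1}\le\nu_n=o(n).\tag{10}$$
Keeping a single dyadic piece of each integral gives
$$u_n\ge cb_n^s,\quad v_n\ge ce_n,\quad \min(u_n,v_n)\ge cn^{-1/2},\quad J_n\ge cb_n^{-2s},\quad \rho_n\ge ck_n.\tag{11}$$
Also, for $x\le\eta$,
$$\pi(x)\le Ax,\qquad \Lambda_F(\tau)-\Lambda_F(\tau-x)\le A^2x,\qquad \Lambda_F(\tau)\le A^2+\log A.\tag{12}$$

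The first lemma is a standard property of the product integral (Gill and Johansen (1990)).

**Lemma 10** The estimators (2) satisfy $\|\hat F-F\|\le3\|\hat\Lambda-\Lambda_F\|$ and $\|1-\hat F-e^{-\hat\Lambda}\|\le\sum_j(\hat p_j/j)^2$.

**Proof.** By Duhamel's formula,
$$\hat F(t)-F(t)=\int_0^t(1-\hat F(y-))\,\frac{1-F(t)}{1-F(y)}\,d(\hat\Lambda-\Lambda_F)(y).$$
The integrand is a product of two monotone functions with values in $[0,1]$, so its variation is at most 2. Integration by parts gives the first bound. The second follows by telescoping, since $|1-z-e^{-z}|\le z^2$ on $[0,1]$. ∎

Let $X_j=\tau-T^{(j)}$ and $p_j=p(T^{(j)})$, so that $Z_j=X_j-X_1$. The $U_j=R(X_j)$ are increasing uniform order statistics. Given the observed times, the $D_j$ are independent Bernoulli variables with means $p_j$. Put $N=\lceil\log^2n\rceil$ and
$$\Omega_n=\{j/2\le nU_j\le2j\text{ for }N\le j\le n\},\qquad M=\max\{1,\max_jnU_j/j\},\qquad \xi=X_1/g.$$

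**Lemma 11** We have $P(\Omega_n^c)\le Cn^{-2}$, $EM^{4A}\le C$ and $E[\xi^41_{\Omega_n}]\le C$. On $\Omega_n$:

* $X_N=o(k_n/\log n)$;
* $X_j\le\min\{\eta,M^Ax_n(j)\}$ for $j\le n/(4A)$;
* $X_j\asymp x_n(j)$ for $N\le j\le n/(4A)$.

**Proof.** Chernoff's bounds give $P(nU_j<j/2)\le e^{-j/6}$, and $P(nU_j>jy)\le e^{-jy/8}$ for $y\ge2$. Summing over $j$ proves the claims on $\Omega_n^c$ and $M$.

On $\Omega_n$, for $j\le n/(4A)$, we have $U_j<R(\eta)$ and hence $X_j=x_n(nU_j)$. The three listed bounds follow from (9) and (10). In particular $X_N\le(2N)^Ae_n$.

Finally, on $\Omega_n$,
$$X_6/X_1\ge(U_6/U_1)^{1/A}\ge1+A^{-1}(1-U_1/U_6),$$
so that $\xi\le A/(1-U_1/U_6)$. Since $P(1-U_1/U_6\le y)=y^5$, the fourth moment of this bound is $5A^4$. ∎

Let $\tilde\Lambda_n$ be given by (2) with $\hat p_j=p_j$. Then
$$\Lambda_n^{EP}(t)-\Lambda_F(t)=\big(\tilde\Lambda_n(t)-\Lambda_F(t)\big)+\sum_{j>m,\ T^{(j)}\le t}\frac{D_j-p_j}{j}+\sum_{j\le m,\ T^{(j)}\le t}\frac{\hat p_j-p_j}{j}.\tag{13}$$
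Call the three terms $(I)$, $(II)$ and $(III)$. Note that $\|(III)\|\le\Delta_n$, where $\Delta_n=\sum_{j\le m}|\hat p_j-p_j|/j$.

**Lemma 12** $E[\|(I)\|^21_{\Omega_n}]+E\sum_jp_j^2/j^2\le Cv_n^2$.

**Proof.** The number at risk $V_n(t)$ is binomial, so
$$E\,\frac{1\{V_n(t)>0\}}{V_n(t)}\le\min\Big\{1,\frac2{n(1-H(t))}\Big\}.\tag{14}$$
The process $\tilde\Lambda_n(t)-\Lambda_F(t\wedge T^{(1)})$ is a martingale in the filtration of the observed times. Its terminal second moment is
$$E\sum_j\frac{p_j^2}{j^2}=\int_0^\tau p^2\,E\,\frac{1\{V_n>0\}}{V_n}\,d\Lambda_H\le\frac{2A}n+\frac{2A^3}n\int_{e_n}^\eta\frac{x\,dx}{R(x)}+A^3e_n^2\le Cv_n^2.$$
Apply Doob's inequality. The remaining part of $(I)$ is at most $\Lambda_F(\tau)-\Lambda_F(T^{(1)})$, which on $\Omega_n$ is at most $A^2M^Ae_n$. ∎

To cover Section 4 as well, the next two lemmas allow any $\beta\in[1,s]$ in place of $s$ in (3), and any fixed degree $\bar d\ge d$ in (4). In these lemmas $b_n$, $\nu_n$, $u_n$ and $J_n$ are also computed with $\beta$. Then (10) and (11) hold uniformly with $\beta$ in place of $s$. For polynomials of degree at most $\bar d$ define
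$$\langle q_1,q_2\rangle_m=\sum_{j\le m}\frac{q_1(Z_j)q_2(Z_j)}{Z_j+g}+\frac{q_1(0)q_2(0)}{g^2},\qquad \|q\|_m^2=\langle q,q\rangle_m.$$
In the notation (8), $\|1\|_m^2=\hat J$.

**Lemma 13** On $\Omega_n$ the following hold.

(a) $m\asymp\nu_n$, $X_m\le Cb_n$, $Z_{m+1}\ge cb_n$ and $\sum_{j\le m}Z_j/j\le Cb_n$.

(b) $cb_n^\beta\le\hat u\le Cu_n$ and $\hat J\ge cM^{-2A}J_n$.

(c) $\|\cdot\|_m$ is a norm, and $|q(Z_j)|\le C\|q\|_m\big(\hat J^{-1/2}+b_n^{\beta-1}Z_j\big)$ for all $q$ and all $j\le m$.

**Proof.** (a) For $j=\lfloor\nu_n/2\rfloor$ we have $Z_j\le X_j\le b_n$, so $jZ_j^{2\beta-1}\le1$. For $j\ge2^{A+1}\nu_n$ we have $U_j\ge R(2b_n)$. Hence $X_j\ge2b_n$, $Z_j\ge b_n$ and $jZ_j^{2\beta-1}>1$. Therefore
$$\lfloor\nu_n/2\rfloor\le m\le2^{A+1}\nu_n.$$
Lemma 11 gives $X_m\le Cb_n$, and maximality of $m$ gives $Z_{m+1}\ge cb_n$. Since $x_n(j)\le x_n(m)(j/m)^{1/A}$ for $j\le m$,
$$\sum_{j\le m}Z_j/j\le X_N(1+\log N)+C\sum_{j\le m}x_n(j)/j\le Cb_n.$$

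(b) By (a), $\hat u^2\ge cb_n/\nu_n=cb_n^{2\beta}$. By Lemma 11 and the substitution $y=nR(x)$,
$$\hat u^2\le C\sum_{m<j\le n/(4A)}\frac{x_n(j)}{j^2}+\frac Cn\le C\int_{\nu_n}^{nR(\eta)}\frac{x_n(y)}{y^2}\,dy+\frac Cn\le Cu_n^2.$$
Next, $g\le X_6\le CM^Ae_n$, and $Z_j+g\le CM^Ax_n(j)$ for $j\le m$. As $1/x_n$ is decreasing,
$$\sum_{j\le m}\frac1{x_n(j)}\ge c\int_1^{\nu_n}\frac{dy}{x_n(y)}\ge cn\int_{e_n}^{b_n}\frac{R(x)}{x^2}\,dx.$$
This proves the bound on $\hat J$.

(c) Let $\theta=2^{-A-3}$ and consider the index sets
$$\mathcal I_i=\{j:\ \theta^i\nu_n/8\le j\le\theta^i\nu_n/4\},\qquad i=0,\dots,\bar d.$$
They lie in $[N,m]$ and each has at least $c\nu_n$ elements. On them $cb_n\le X_j\le b_n$. For $j\in\mathcal I_{i+1}$ and $j'\in\mathcal I_i$ we have $U_j/U_{j'}\le8\theta=2^{-A}$, so $X_j\le X_{j'}/2$.

In each $\mathcal I_i$ choose the index $j_i$ that minimizes $|q(Z_j)|$. Then
$$q(Z_{j_i})^2\le C\nu_n^{-1}b_n\|q\|_m^2=Cb_n^{2\beta}\|q\|_m^2.$$
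The $\bar d+1$ points $Z_{j_i}/b_n$ lie in $[0,1]$ and are at least $c$ apart. By Lagrange interpolation, all coefficients of $y\mapsto q(b_ny)$ are bounded by $Cb_n^\beta\|q\|_m$. So $\|\cdot\|_m$ is a norm, and
$$|q(Z_j)-q(0)|\le Cb_n^{\beta-1}Z_j\|q\|_m,\qquad j\le m.$$
It follows that
$$\|q-q(0)\|_m^2\le Cb_n^{2\beta-2}\,mZ_m\,\|q\|_m^2\le C\|q\|_m^2.$$
The triangle inequality now gives $|q(0)|\hat J^{1/2}\le C\|q\|_m$, which completes the proof. ∎

**Lemma 14** On $\Omega_n$, for every $y\ge1$, the bounds
$$\|(II)\|\le Cy\,\hat u,\qquad \Delta_n\le Cy(1+\xi)\big(\hat J^{-1/2}\log n+b_n^\beta\big)$$
hold with conditional probability at least $1-Ce^{-y}$, given the observed times.

**Proof.** For $j>m$ we have $X_j\le2Z_j$, by Lemmas 11 and 13(a). Hence $p_j\le C\min(Z_j,1)$ by (12). The summands of $(II)$ are thus independent and centred, with total variance at most $C\hat u^2$. They are bounded by $1/m\le Cb_n^{2\beta-1}\le C\hat u$. Bernstein's maximal inequality gives the first bound.

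Let $q^*$ be the Taylor polynomial of degree $d$ of $z\mapsto\pi(X_1+z)$ at 0. Then $|q^*(0)|\le A\xi g$, and for $j\le m$,
$$|p_j-q^*(Z_j)|\le AZ_j^s\le AZ_j^\beta.$$
The normal equations for (4) state that, for every $q$,
$$\langle\hat q-q^*,q\rangle_m=\sum_{j\le m}\frac{q(Z_j)(D_j-p_j)}{Z_j+g}+\sum_{j\le m}\frac{q(Z_j)(p_j-q^*(Z_j))}{Z_j+g}-\frac{q(0)q^*(0)}{g^2}.$$

Take $\|q\|_m=1$. Since $mZ_m^{2\beta-1}\le1$, the Cauchy-Schwarz inequality bounds the last two terms together by $A(1+\xi)$. The first sum has conditional variance at most $A(1+\xi)$, because $p_j\le AX_j\le A(1+\xi)(Z_j+g)$. Its summands are bounded by $C$, by Lemma 13(c) and $\hat J^{-1/2}\le g$.

Apply Bernstein's inequality to each element of an orthonormal basis. This gives $\|\hat q-q^*\|_m\le Cy(1+\xi)$ with conditional probability at least $1-Ce^{-y}$. Truncation to $[0,1]$ does not increase the error, so by Lemma 13(c),
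$$|\hat p_j-p_j|\le C\big(1+\|\hat q-q^*\|_m\big)\big(\hat J^{-1/2}+b_n^{\beta-1}Z_j\big),\qquad j\le m.$$
Divide by $j$, sum, and use Lemma 13(a). ∎

### 6.2 Proofs of the results of Section 2

**Proof of Theorem 3.** Take $\beta=s$. Integrating the tail bounds of Lemma 14, and using Lemma 13(b) and (11), we get
$$E\big[(\|(II)\|^2+\Delta_n^2)1_{\Omega_n}\big]\le C(u_n^2+w_n^2)\,E\big[(1+\xi)^2M^{2A}1_{\Omega_n}\big].$$
The last expectation is bounded, by Lemma 11 and the Cauchy-Schwarz inequality. Lemma 12 handles $(I)$. On $\Omega_n^c$ the error is at most $C\log n$, which contributes at most $Cn^{-2}\log^2n\le Cu_n^2$. This proves the bound for $\Lambda_n^{EP}$, and Lemma 10 transfers it to $F_n^{EP}$. ∎

**Proof of Theorem 4.** We use Le Cam's two-point argument. Let $\mathsf h^2=\int(\sqrt{dQ}-\sqrt{dP})^2$, which is at most $\chi^2(Q,P)$. If $n\mathsf h^2\le1/4$, the laws of the two samples are within total variation distance $1/2$. Any estimator of a real parameter then errs by at least half the difference of its two values, with probability at least $1/4$, under one of the laws.

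By (12), a change in $\Lambda_F(t)$ produces a comparable change in $F(t)$. It is therefore enough to construct three alternatives in $\mathcal N(P)$, each with $n\mathsf h^2\le1/4$, that change $\Lambda_F$ at some point by at least $cu_n$, $cv_n$ and $cw_n$, respectively. For each $n$ we use the one belonging to the largest term. Each pair $(H,p)$ below is a law of censored data: take $\Lambda_G=\Lambda_H-\Lambda_F$.

Choose $\eta_1<\eta$ such that $\pi'\ge c$ and $\pi\le1/2$ on $[0,\eta_1]$. Then $\pi(1-\pi)\ge cx$ there. Let $\phi$ be a smooth function with values in $[0,1]$, supported in $[1,2]$ and equal to 1 on $[5/4,7/4]$. Given $x_0$, put $x_i=2^ix_0$ for those $i\ge0$ with $2x_i\le\eta_1$. For coefficients $a_i\ge0$ let
$$f(x)=\sum_ia_i\,\phi(x/x_i).$$
The supports do not overlap, so $|f|_s\le C\max_ia_ix_i^{-s}$. Below, $\varepsilon$ is a small fixed number.

*Changing $p$.* Keep $H$ and replace $\pi$ by $\pi+f$, with
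$$x_0=b_n,\qquad a_i=\frac{\varepsilon x_i}{nu_nR(x_i)}.$$
Since $x^{1-s}/R(x)$ decreases, $a_ix_i^{-s}\le\varepsilon b_n^s/u_n\le C\varepsilon$. So the new law lies in $\mathcal N(P)$. As $\sum_ix_i/R(x_i)\asymp nu_n^2$,
$$n\chi^2=n\int\frac{f^2\,dR}{\pi(1-\pi)}\le Cn\sum_i\frac{a_i^2R(x_i)}{x_i}\le C\varepsilon^2.$$
The value $\Lambda_F(\tau)$ increases by $\int f\,dR/R\ge c\sum_ia_i\ge c\varepsilon u_n$.

*Changing $H$.* Keep $p$ and replace $R$ by $Re^{-f}$, with
$$x_0=e_n,\qquad a_i=\frac{\varepsilon x_i}{nv_nR(x_i)}.$$
Since $\sum_ix_i^2/R(x_i)\asymp nv_n^2$, we have $a_i^2\le C\varepsilon^2/(nR(x_i))\le C\varepsilon^2$. Hence $|f|+|xf'|\le C\varepsilon$, and the new law lies in $\mathcal N(P)$. On $[x_i,2x_i]$ the likelihood ratio is $e^{-f}(1-f'R/R')=1+O(a_i)$. So
$$n\chi^2\le Cn\sum_ia_i^2R(x_i)\le C\varepsilon^2.$$
The value $\Lambda_F(\tau)$ changes by
$$-\int\pi f'\,dx=\int\pi'f\,dx\ge c\sum_ia_ix_i\ge c\varepsilon v_n.\tag{15}$$

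*Moving the endpoint.* Let $z=\varepsilon e_n$ and $\zeta=\varepsilon^2J_n^{-1/2}$. Then $\zeta\le\varepsilon z$, and $\zeta\le C\varepsilon^2b_n^s$ by (11). The new endpoint is $\tau+\zeta$. With $y$ denoting the distance to it, set
$$R_1(y)=R\Big(\frac{yz}{z+\zeta}\Big)\quad(y\le z+\zeta),\qquad R_1(y)=R(y-\zeta)\quad(y\ge z+\zeta).$$
This leaves $H$ unchanged on $[0,\tau-z]$. On $(0,\eta]$ we have $R(y/(1+\varepsilon))\le R_1(y)\le R(y)$. Also, $yR_1'/R_1$ is a value of $xR'/R$ multiplied by a factor in $[1,1+\varepsilon]$. So $R_1$ satisfies (H.1) and $R/2\le R_1\le R$.

Extend $\pi$ to $[-\zeta,0]$ by its Taylor polynomial of degree $d$ at 0. The extension is increasing, and $\vartheta=-\pi(-\zeta)\asymp\zeta$. Let $\psi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put
$$\pi_1(y)=\pi(y-\zeta)+\vartheta\,\psi\big((y-\zeta)/b_n\big).$$
Then $\pi_1(0)=0$, $0\le\pi_1\le1$ and $|\pi_1|_s\le|\pi|_s+o(1)+C\varepsilon^2$. So the new law lies in $\mathcal N(P)$.

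Both laws give mass $R(z)\le\varepsilon^{1/A}/n$ to the times after $\tau-z$. Since $1/z\le J_n$ for large $n$,
$$n\mathsf h^2\le2\varepsilon^{1/A}+C\vartheta^2n\int_z^{2b_n}\frac{dR}x\le2\varepsilon^{1/A}+C\vartheta^2\Big(\frac1z+J_n\Big)\le2\varepsilon^{1/A}+C\varepsilon^4.$$
By (10), the value $\Lambda_F(\tau-e_n)$ increases by at least
$$\vartheta\int_{e_n}^{b_n}\frac{dR}R=\vartheta\log\nu_n\ge c\varepsilon^2w_n.$$

This proves the first assertion. By (9), $r_n(Q)\asymp r_n(P)$ uniformly over $Q\in\mathcal N(P)$, so Theorem 3 gives the matching upper bound. ∎

### 6.3 Proofs of the results of Section 3

**Proof of Theorem 5.** For $\varepsilon\le1$, let $\mathcal A_\varepsilon$ be the event that no uncensored observation lies within $\varepsilon k_n$ of $\tau$. By (6) and (12), $P(\mathcal A_\varepsilon^c)\le A\varepsilon$.

By (14), the martingale $\Lambda_n^{NA}(t)-\Lambda_F(t\wedge T^{(1)})$ has second moment $O(\rho_n^2)$ at $t=\tau-\varepsilon k_n$, for fixed $\varepsilon$. On $\Omega_n$ we have $T^{(1)}>\tau-\varepsilon k_n$. On $\mathcal A_\varepsilon$ the remaining interval adds at most $A^2k_n=O(\rho_n)$ to the error. Doob's inequality and Lemma 10 give $\|F_n^{KM}-F\|=O_P(\rho_n)$.

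For the converse let $\Pi_n=P(\|F_n^{KM}-F\|\le\varepsilon\rho_n)$. On $\mathcal A_{\varepsilon'}$ the estimator is constant on an interval where $F$ increases by at least $c\varepsilon'k_n$. Taking for $\varepsilon'$ a large multiple of $\varepsilon\rho_n/k_n$ gives
$$\Pi_n\le C\varepsilon\rho_n/k_n.$$
This bound is trivial if $\varepsilon'>1$.

A second bound comes from
$$\log\big(1-F_n^{KM}(\tau-k_n)\big)=\sum_{j:\,X_j\ge k_n}D_j\log(1-1/j).$$
On $\Omega_n$ all indices in this sum satisfy $j\ge1/(2k_n)$, so the terms are bounded by $Ck_n$. The conditional variance is at least $c\sum x_n(j)/j^2\ge c\rho_n^2$, where the sum runs over $2/k_n\le j\le cn$. Since $\rho_n\to0$, the event defining $\Pi_n$ confines the logarithm to a fixed interval of length $C\varepsilon\rho_n$. The Berry-Esseen theorem gives
$$\Pi_n\le C\varepsilon+Ck_n/\rho_n+o(1).$$
The smaller of the two bounds is at most $C\sqrt\varepsilon+o(1)$.

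Finally, $u_n\le\rho_n$, $v_n^2\le\rho_n^2+k_n^2$ and $w_n\le e_n\log n=o(k_n)$. By (11), $r_n=O(\rho_n)$. ∎

**Proof of Theorem 6.** Here $b_n\asymp n^{-1/(2s)}$ and $v_n+w_n=O(n^{-1/2})$. On $\Omega_n$, $m\asymp n^{1-1/(2s)}$. Work under $Q_n$, which includes the case $Q_n=P$. Lemmas 11–14 are uniform over $\mathcal M_s$ and give
$$\|(I)\|+\Delta_n=O_P(n^{-1/2}),\qquad \sum_jp_j^2/j^2=O_P(n^{-1}).\tag{16}$$

By Chernoff's bounds, $nU_j/j\to1$ in probability, uniformly in $j\ge n^{1/4}$. Also $\pi_{Q_n}(x)/R(x)\to\sigma^2$ as $n\to\infty$ and $x\to0$. So, for small $\theta$ and with probability tending to one, both $p_j$ and $p_j(1-p_j)$ are within any prescribed relative error of $\sigma^2j/n$ for $n^{1/4}\le j\le\theta n$. The indices $j>\theta n$ contribute $O(1/n)$ to the sums below.

Let $m'$ depend only on the observed times, with $\ell_n/m'\to0$ and $\log(n/m')/\log n\to\lambda\in(0,1/2]$ in probability. It follows that
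$$\ell_n^2\sum_{j>m'}\frac{p_j(1-p_j)}{j^2}\to\lambda\sigma^2\quad\text{and}\quad \ell_n^2\sum_{j>m'}\frac{p_j}{j^2}\to\lambda\sigma^2\tag{17}$$
in probability.

For rows of independent centred variables whose bounds tend to zero and whose total variance tends to $\lambda\sigma^2$, the largest absolute partial sum converges in law to $\sigma\sqrt\lambda\sup_{[0,1]}|B|$ (Prokhorov (1956)). Applied conditionally on the times, this gives
$$\ell_n\max_{k>m'}\Big|\sum_{j\ge k}\frac{D_j-p_j}j\Big|\xrightarrow{d}\sigma\sqrt\lambda\,\sup_{[0,1]}|B|.\tag{18}$$

(b) Take $m'=m$, so that $\lambda=1/(2s)$. By (16),
$$\sum_j(\hat p_j/j)^2\le\frac1m+2\sum_j\frac{p_j^2}{j^2}+2\Delta_n^2=o_P(1/\ell_n).$$
Lemma 10, (13), (16) and (18) now give, uniformly on $[0,\tau]$,
$$F_n^{EP}-F_{Q_n}=(1-F_{Q_n})\cdot(II)+o_P(1/\ell_n).$$
On each $[0,t_0]$ with $t_0<\tau$, Kolmogorov's inequality shows that $(II)$ is uniformly $O_P(n^{-1/2})$. Also $F_{Q_n}\to F$ uniformly. The factor $1-F_{Q_n}$ may therefore be replaced by $1-F(\tau)$, and (18) gives the limit.

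The conditional mean of $\hat\gamma_n$ is given by (17). Its conditional variance is at most $m^{-2}$ times that mean, which is $o_P(\ell_n^{-4})$. This proves the claim on $\hat\gamma_n$.

(a) Take $m'=\lceil n^{1/2}(\log n)^{-1/4}\rceil$, so that $\lambda=1/2$. On $\Omega_n$ we have $p_j\le C\max(j,N)/n$ for $j\le m'$. Hence
$$\sum_{j\le m'}p_j\to0,\qquad \sum_{j\le m'}p_j/j=o(n^{-1/2}).$$
With probability tending to one, $D_j=0$ for all $j\le m'$. On that event $\sum_jD_j/j^2\le1/m'$, and the indices $j\le m'$ contribute $o(n^{-1/2})$ to $\Lambda_n^{NA}-\tilde\Lambda_n$. The argument for (b) then applies.

(c) For $\varphi\in C_c^\infty(0,1/(2s))$ let $P_{n,\varphi}$ be obtained from $P$ by adding to $\pi$ the function
$$f_n(x)=(n\log n)^{-1/2}\,\varphi\Big(\frac{\log(1/x)}{\log n}\Big).$$
Its support lies in $x\ge n^{-1/(2s)}$ and shrinks to 0, and $f_n^{(k)}(x)=O((n\log n)^{-1/2}x^{-k})$. Hence $|f_n|_s=O((\log n)^{-1/2})$ and $\sup|f_n|/\pi\to0$. So $P_{n,\varphi}\in\mathcal B(\varepsilon)$ for large $n$.

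Under the substitution $y=\log(1/x)/\log n$, the measure $(\log n)^{-1}dR/R$ converges to Lebesgue measure on compact subsets of $(0,\infty)$. Consequently,
$$n\int\frac{f_n^2\,dR}{\pi(1-\pi)}\to\sigma^{-2}\int\varphi^2,\qquad \ell_n\big(F_{P_{n,\varphi}}-F\big)(\tau-n^{-y})\to(1-F(\tau))\int_0^y\varphi.$$
The likelihood ratio of one observation is
$$1+f_n(\tau-T_1)\,\frac{\delta_1-p(T_1)}{p(T_1)(1-p(T_1))}.$$
Its second term is centred, linear in $\varphi$ and uniformly small. A Taylor expansion of the logarithm and Lindeberg's theorem give local asymptotic normality, with inner product $\langle\varphi_1,\varphi_2\rangle=\sigma^{-2}\int\varphi_1\varphi_2$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that, in such a sequence of experiments, the normalized increments of a vector parameter converge to $(\langle\varphi,\psi_i\rangle)_{i\le k}$. Then, for a subconvex loss, the supremum over finite sets of $\varphi$ of the lower limit of the maximal risk is at least the expected loss of a centred normal vector with covariances $\langle\psi_i,\psi_j\rangle$.

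Apply this to the values of $F$ at $\tau-n^{-y_i}$, where $0<y_1<\dots<y_k<1/(2s)$, with the loss $l(\max_i|\cdot|)$. Here $\psi_i=(1-F(\tau))\sigma^21_{[0,y_i]}$, so the lower bound is
$$E\,l\big((1-F(\tau))\,\sigma\max_i|B(y_i)|\big).$$
Let the $y_i$ become dense and use Brownian scaling. ∎

**Proof of Theorem 7.** (a) Keep $p$ and replace $R$ by $Re^{-f}$, where $f(x)=\varepsilon\phi(x/(\varepsilon k_n))$ and $\phi$ is as in the proof of Theorem 4. For small $\varepsilon$ the new law lies in $\mathcal N(P)$. As in (15), $\Lambda_F(\tau)$ changes by at least $c\varepsilon^2k_n$.

The two laws agree outside the time interval $\mathcal J=(\tau-2\varepsilon k_n,\tau-\varepsilon k_n)$. Couple the samples so that corresponding observations are either identical or both in $\mathcal J$. Suppose that all observations in $\mathcal J$ are censored in both samples, and that some observation lies to the right of $\mathcal J$. Then the uncensored times, their numbers at risk and $T^{(1)}$ coincide. This fails with probability at most
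$$4A\varepsilon+\exp(-nR(\varepsilon k_n))\le\tfrac12.$$
So the laws of the statistics available to a postsmoothed estimator are within total variation distance $1/2$, and the two-point argument applies.

(b) Write $h=h_n$, and let $K$ vanish outside $[-L,L]$. By passing to subsequences we may assume that $h/k_n$ is bounded or tends to infinity.

In the first case, with probability bounded away from zero there is no uncensored observation within $k_n+Lh$ of $\tau$. Then $F_n^P$ is constant on $[\tau-k_n,\tau]$, and its error is at least $ck_n$.

In the second case choose $\theta>0$ with $K\ge c$ on $[-\theta,\theta]$. The number of uncensored observations within $\theta h$ of $\tau$ is binomial, with mean at least $cnhR(h)\to\infty$. The number of all observations within $(\theta+L)h$ of $\tau$ is binomial, with mean of order $nR(h)$. So, with probability tending to one, $\hat p_j\ge ch$ whenever $X_j<\theta h$, and there are at least $1/(2k_n)$ such indices. By (10) and (12),
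$$1-F_n^P(\tau)\le\big(1-F_n^P(\tau-\theta h)\big)e^{-ch\log n},\qquad 1-F(\tau)\ge\big(1-F(\tau-\theta h)\big)e^{-Ch}.$$
These inequalities imply
$$2\|F_n^P-F\|\ge(1-F(\tau))\big(e^{-Ch}-e^{-ch\log n}\big)\ge c\min(1,h\log n).\qquad∎$$

**Proof of Theorem 8.** Since $|\pi(x)-\pi_0|\le Ax$ on $[0,\eta]$, (1) and (H.1) give $1-F\asymp(1-H)^{\pi_0}$.

Let $L_n(t)$ be the ratio $(1-F_n^{KM})/(1-F)$ evaluated at $t\wedge T^{(1)}$. By Duhamel's formula it is a nonnegative local martingale starting at 1. So it stays below $y$ with probability at least $1-1/y$. Stop it when it first exceeds $y$. By (14) and Doob's inequality, the stopped process satisfies
$$E\sup_{t:\,1-H(t)\ge2^{-i}}(L_n(t)-1)^2\le Cy^2\,2^i/n.$$
On $[0,\min(T^{(1)},\tau-e_n)]$, the largest squared error of $F_n^{KM}$ is therefore
$$O_P\Big(n^{-1}\sum_{1\le2^i\le2n}2^{i(1-2\pi_0)}\Big).$$
After that time, both $1-F$ and $1-F_n^{KM}$ are $O_P(n^{-\pi_0})$. This proves the upper bound.

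For the lower bound replace $R$ by $Re^{-f}$, where $f(x)=a_0\phi(x/x_0)$ and $a_0=\varepsilon(nR(x_0))^{-1/2}$. Take $x_0=e_n$ if $\pi_0<1/2$, and a small fixed $x_0$ otherwise. As in the proof of Theorem 4, (H.1) is preserved and $n\chi^2\le C\varepsilon^2$. At $x=3x_0/2$, the value $\Lambda_F(\tau-x)$ changes by
$$\pi(x)a_0+\int_x^{2x_0}\pi'f\asymp a_0.$$
So $F(\tau-x)$ changes by at least $cR(x_0)^{\pi_0}a_0\ge c\varepsilon\alpha_n$, and the two-point argument applies. ∎

### 6.4 Proof of the result of Section 4

**Proof of Theorem 9.** If $jZ_j^{2\beta-1}\le1$ then $Z_j\le1$. So $m$ is nondecreasing in $\beta$, and $\hat r(\beta)$ is nonincreasing. Let $\beta^*$ be the largest grid point not exceeding $s$. Consider the event
$$\|\Lambda_{n,\beta}^{EP}-\tilde\Lambda_n\|\le\kappa_n\hat r(\beta)\quad\text{for all grid points }\beta\le\beta^*.\tag{19}$$
By Lemmas 13(b) and 14, on $\Omega_n\cap\{\xi\le y\}$ its conditional probability of failure is at most
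$$C\log n\,\exp\{-c\kappa_n/(1+y)\}.$$
This tends to zero for fixed $y$. By Lemma 11, (19) holds with probability tending to one, uniformly over $\mathcal M_s$.

On (19), the point $\beta^*$ passes the test defining $\hat s$. Hence $\hat s\ge\beta^*$ and
$$\|\Lambda_{n,\hat s}^{EP}-\tilde\Lambda_n\|\le3\kappa_n\hat r(\beta^*).$$

Let $b_n^*\le b_n$ be defined by (6) with $\beta^*$ in place of $s$. Since $b_n^*\ge1/n$ and $s-\beta^*\le1/\log n$,
$$(b_n^*/b_n)^{2s-1}\ge nR(b_n^*)(b_n^*)^{2s-1}=(b_n^*)^{2(s-\beta^*)}\ge e^{-2}.$$
Thus $b_n^*\asymp b_n$, and Lemma 13(b) gives $\hat r(\beta^*)\le CM^A(u_n+w_n)$ on $\Omega_n$. Lemmas 10–12 complete the proof. ∎
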